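# THE SUPREMUM RULE FOR CONVEXIFICATORS OF NON-LIPSCHITZ SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum rule computes a convexificator of the support function of a set-valued mapping from convexificators of its active selections. We ask how often the rule can fail when the selections are locally Lipschitz and the supremum is attained. In two variables, we prove that it holds almost everywhere if the support function is Hölder continuous with any exponent. If the support function is only continuous, then at almost every point of the plane the rule holds in every direction with finite upper Dini derivative. This last statement is false in three variables. In $p\ge2$ variables, the rule can fail on nearly all of a cube, with smooth selections and modulus of continuity $\exp(-|\log r|^\gamma)$, for any $0<\gamma<1-1/p$.

**Mathematics Subject Classification.** 49J52, 90C31, 90C32, 28A75.

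**Keywords.** Convexificators, support functions, envelope theorems, fractional optimization, Nikodym sets.

## 1. Introduction

Many optimality conditions involve derivatives of a supremum. Danskin [5] computed them for families with jointly continuous gradients, and Clarke [3] treated equi-Lipschitz families. Milgrom and Segal [13] allowed arbitrary index sets and obtained an envelope formula almost everywhere in one variable, under an integrable bound on the derivatives. Oyama and Takenawa [15] studied its failure at individual points. Pérez-Aros [16] gave formulae for very general families, in terms of subgradients at neighboring points.

Gadhi, Hamdaoui, El Idrissi and Rahou [7] considered the fractional multiobjective problem

$$(P):\quad \min_{x\in C}H(x),\qquad H(x)=\{(y_1/z_1,\dots,y_n/z_n): y_i\in F_i(x),\ z_i\in G_i(x)\},$$

where $F_i,G_i:\mathbb R^p\rightrightarrows\mathbb R$ are locally Lipschitz. Their conditions use convexificators of the support functions $\sigma_i=\inf F_i$ and $\xi_i=\sup G_i$. They also recall from [6] a rule for the convexificator of a supremum, which is our subject.

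Let $f_\nu:\mathbb R^p\to\mathbb R$, $\nu\in\mathbb T$, be locally Lipschitz, with constants that may depend on $\nu$, and let $\Psi(x)=\{f_\nu(x):\nu\in\mathbb T\}$. Throughout, we assume that

$$\xi(x)=\max\Psi(x)\quad\text{exists for every }x. \tag{1.1}$$

Let $\mathbb T(x)$ be the set of indices attaining this maximum. The *supremum rule* holds at $x$ if, for every choice of convexificators $\partial^*f_\nu(x)$,

$$\overline{co}\bigcup_{\nu\in\mathbb T(x)}\partial^*f_\nu(x)\quad\text{is a convexificator of }\xi\text{ at }x. \tag{1.2}$$

Proposition 2.14 of [7] asserts this for compact families with bounded convexificators, without a common Lipschitz constant. In that form it is false (Example 2.4). Rademacher's theorem restores it almost everywhere when $\Psi$ is locally Lipschitz. *Is it true almost everywhere when $\Psi$ is not Lipschitz?*

For one fixed direction, the required inequality holds almost everywhere by classical differentiation theory [17]. A convexificator, however, must serve all directions at once. We prove three results.

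- For $p=2$, the rule holds almost everywhere if $\xi$ has a modulus of continuity $\omega$ with
$$\int_0^{1/2}\frac{|\log\omega(r)|}{\log^2r}\,\frac{dr}{r}=\infty \tag{1.3}$$
(Theorem 3.5). This covers every Hölder exponent, although $\xi$ may then be nondifferentiable on a set of positive measure.
- For $p=2$ and continuous $\xi$, the rule holds at almost every point in every direction with finite upper Dini derivative (Theorem 3.7). This is false for $p\ge3$ (Example 3.12).
- For $p\ge2$, a compact family of smooth functions with modulus $\omega$ can violate the rule on nearly all of a cube whenever
$$\int_0^{1/2}\left|\frac{\log\omega(r)}{\log r}\right|^p\frac{dr}{r}<\infty \tag{1.4}$$
(Theorem 3.9).

For $p=2$, some moduli satisfy neither (1.3) nor (1.4), and we do not decide these. The Hölder case for $p\ge3$ is also left open.

The proofs turn on Nikodym's discovery [14] of a planar set of positive measure whose points are all accessible along segments. We show that the segments cannot be thickened to power cusps, but can be thickened to explicit thinner cusps. We know of no earlier result of this kind.

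Our Fourier estimate is related to Córdoba's bound for one scale [4] and to the change of variables used in averaging lemmas [2]. The new point is that one Plancherel identity controls all lengths together. Our construction iterates the Perron tree in Keich's form [10]. Lemma 3.6 extends to crossing segments the classical fact that endpoints of disjoint planar segments are negligible, see [11, 12]. For $p=2$, the integral (1.4) also occurs in a different problem, studied by Jones and Makarov [9].

Section 2 collects the tools, Section 3 contains the results, and Section 4 states what remains open.

## 2. Preliminaries

We write $|E|$ for Lebesgue measure, $d(x,E)$ for the distance to $E$, and $f_d^-(x,v)$, $f_d^+(x,v)$ for the lower and upper limits of $[f(x+tv)-f(x)]/t$ as $t\searrow0$.

**Definition 2.1** ([8])**.** A closed set $\partial^*f(x)\subset\mathbb R^p$ is a *convexificator* of $f$ at $x$ if, for all $v$,

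$$f_d^-(x,v)\le\sup_{x^*\in\partial^*f(x)}\langle x^*,v\rangle\quad\text{and}\quad f_d^+(x,v)\ge\inf_{x^*\in\partial^*f(x)}\langle x^*,v\rangle .$$

It is *upper semi-regular* if the first inequality holds with $f_d^+$.

**Remark 2.2.** If $\nu\in\mathbb T(x)$, then $\xi_d^+(x,\cdot)\ge(f_\nu)_d^+(x,\cdot)$. Hence (1.2) follows once every direction $v$ satisfies

$$\xi_d^-(x,v)\le\sup_{x^*\in\partial^*f_\nu(x)}\langle x^*,v\rangle\quad\text{for all }\nu\in\mathbb T(x)\text{ and all convexificators }\partial^*f_\nu(x). \tag{2.1}$$

**Definition 2.3.** A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $f$ is *$\omega$-continuous* if on each ball $|f(x)-f(y)|\le c\,\omega(\|x-y\|)$ for some $c$.

Locally Lipschitz functions are $\omega$-continuous for every $\omega$. If $\Psi$ is $\omega$-continuous for the Hausdorff distance, then so is $\xi$.

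**Example 2.4.** Let $f_0=0$ and $f_\nu(x)=\nu x^2/(x^2+\nu^2)$ for $0<\nu\le1$. These functions are smooth and $1$-Lipschitz, and they depend continuously on $\nu$ in the uniform norm. All have derivative zero at $0$, but $\xi(x)=|x|/2$ for $|x|\le1$. So the rule fails at $0$.

The next result is a Borel form of Larman's example [12].

**Proposition 2.5** ([1])**.** *There are a Borel set $M$ of full measure in $[-1,1]^3$ and a Borel map $v:M\to\mathbb R^3\setminus\{0\}$ such that the closed segments $[x,x+v(x)]$, $x\in M$, are pairwise disjoint.*

**Lemma 2.6.** *Let $E\subset\mathbb R^p$ be nonempty and compact, and let $\omega$ be a modulus. There are nonnegative $f_j\in C_c^\infty(\mathbb R^p\setminus E)$, tending uniformly to $f_\infty=0$, such that $|f_j(x)-f_j(y)|\le\omega(\|x-y\|)$ and*

$$\max_jf_j(y)\ge\tfrac1{10}\,\omega(d(y,E))\quad\text{whenever } d(y,E)\le1 .$$

*Proof.* Cover each shell $\{2^{-k-1}\le d(\cdot,E)\le2^{-k}\}$, $k\ge0$, by finitely many balls $B(y_j,r_j)$ centered in the shell, with $r_j=d(y_j,E)/4$. Take a smooth $2$-Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Put $f_j=\frac12\omega(r_j)\chi((\cdot-y_j)/r_j)$. Both estimates follow from the concavity of $\omega$, since $d(\cdot,E)\le5r_j$ on $B(y_j,r_j)$. □

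The following lines are those of [10], up to normalization.

**Lemma 2.7.** *For $m\ge1$ and $e\in\{0,1\}^m$, let $a_e(\tau)=\sum_{i=1}^me_i2^{-i}(1-i\tau/m)$.*

*(a) List the $a_e$ lexicographically and append the constant function $1$. For $0\le\tau\le\eta<1$, each exceeds its predecessor by at least $(1-\eta)2^{-m}$.*

*(b) For $\tau\ge3/2$, the set $S_m(\tau)=\{y:|y-a_e(\tau)|<5\tau2^{-m}\text{ for some }e\}$ has length at most $22\tau/m$.*

*Proof.* (a) If two consecutive words first differ at $i$, the difference is

$$2^{-i}(1-i\tau/m)-\sum_{i<j\le m}2^{-j}(1-j\tau/m)\ge(1-i\tau/m)2^{-m}.$$

The last difference is at least $2^{-m}$.

(b) Let $i=\lfloor m/\tau\rfloor\le2m/3$. For $j>i$ we have $|1-j\tau/m|\le(j-i)\tau/m$. So the values $a_e(\tau)$ with given first $i$ digits lie in an interval of length $2^{1-i}\tau/m$. Hence $|S_m(\tau)|\le2\tau/m+10\tau2^{-m/3}\le22\tau/m$. □

## 3. The supremum rule

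We keep assumption (1.1) and begin by reducing the rule to a geometric question.

**Definition 3.1.** A point $x$ of a closed set $E$ is *$\omega$-accessible* if there is a vector $v$ with

$$\liminf_{t\searrow0}\frac{\omega(d(x+tv,E))}{t}>0 .$$

For $\omega(r)=r^\alpha$, this means that $x$ is the tip of a straight cusp of order $1/\alpha$ lying outside $E$.

**Lemma 3.2.** *Let $\xi$ be continuous. Then $\mathbb R^p$ is covered by countably many compact sets $E$ with the following property. There is a Lipschitz function $u$ on $\mathbb R^p$, equal to $\xi$ on $E$, such that for almost every $x\in E$ the gradient $\nabla u(x)$ exists and*

$$\nabla u(x)\in\overline{co}\,\partial^*f_\nu(x)\quad\text{for all }\nu\in\mathbb T(x)\text{ and all convexificators }\partial^*f_\nu(x). \tag{3.1}$$

*Proof.* We use the usual decomposition from the proof of Stepanov's theorem. For a closed rational ball $B$ and $k\in\mathbb N$, let

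$$E=\{x\in B:\xi(y)\ge\xi(x)-k\|y-x\|\text{ for all }y\in B\}.$$

These sets are compact. They cover $\mathbb R^p$ because each point has a locally Lipschitz active function. On $E$ the function $\xi$ is $k$-Lipschitz, so it has a Lipschitz extension $u$.

Let $x\in E$ be a density point of $E$ at which $u$ is differentiable. Given $v$, choose $y_t\in E$ with $y_t=x+tv+o(t)$. For $\nu\in\mathbb T(x)$,

$$f_\nu(x+tv)\le f_\nu(y_t)+o(t)\le u(y_t)+o(t)=f_\nu(x)+t\langle\nabla u(x),v\rangle+o(t).$$

Thus $\inf_{x^*\in\partial^*f_\nu(x)}\langle x^*,v\rangle\le\langle\nabla u(x),v\rangle$ for all $v$, and separation gives (3.1). □

**Remark 3.3.** If $\xi$ is locally Lipschitz on an open set, then $\nabla\xi=\nabla u$ at almost every point of $E$ in that set. So the rule holds almost everywhere there, in any dimension. By Baire's theorem, the interiors of the sets $E$ have dense union. Hence, for continuous $\xi$, the rule cannot fail at almost every point of a cube.

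We use the following normalization twice. Let $g$ be continuous on $\mathbb R^2$ and vanish on a closed set $E$. Suppose that the points of $E$ with $g_d^-(x,v)>0$ for some $v$ do not form a null set. After exchanging and reflecting coordinates, there are $c,t_0\in(0,1)$, a compact $E'\subset E$ with $|E'|>0$, and a continuous $s:E'\to[-1,1]$ such that

$$g\big(x+t(1,s(x))\big)\ge ct\qquad(x\in E',\ 0\le t\le t_0). \tag{3.2}$$

Indeed, countably many choices of $c,t_0$ suffice. For each choice the admissible pairs $(x,s)$ form a closed set, so the least admissible $s$ is a Borel function of $x$, and Lusin's theorem applies. If we start from points with $0<g_d^-(x,v)\le g_d^+(x,v)<\infty$, we may also require the upper bound $t/c$ in (3.2).

**Lemma 3.4.** *If $\omega$ satisfies (1.3), the $\omega$-accessible points of a closed set $E\subset\mathbb R^2$ form a null set.*

*Proof.* Suppose not. Apply (3.2) to $g=\omega(d(\cdot,E))$ and replace $E$ by $E'$. After decreasing $t_0$, we have

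$$d\big(x+t(1,s(x)),E\big)\ge\rho(t):=\omega^{-1}(ct)\qquad(x\in E,\ 0<t\le t_0),$$

with $\rho(t_0)<1/2$. Put $\lambda(t)=2\log(1/\rho(t))$. Since $2/\lambda(t)=\int_0^{\rho(t)}dr/(r\log^2r)$, Fubini's theorem and (1.3) give

$$\int_0^{t_0}\frac{dt}{t\lambda(t)}=\frac12\int_0^{\rho(t_0)}\log\frac{ct_0}{\omega(r)}\,\frac{dr}{r\log^2r}=\infty. \tag{3.3}$$

For $a\in\mathbb R$ and $\zeta\in\mathbb R^2$, define

$$W(a,\zeta)=\int_Ee^{-i\langle x,\zeta\rangle-ias(x)}\,dx .$$

By Plancherel's theorem, $N=\|W(a,\cdot)\|_2$ is positive and independent of $a$.

– *A lower bound for each $t$.* Let $\phi\ge0$ be smooth and even, with integral one and support in the open unit disc. Put $\phi_\rho=\rho^{-2}\phi(\cdot/\rho)$. The function $\phi_{\rho(t)}*\mathbf 1_E$ vanishes at $x+t(1,s(x))$ for every $x\in E$. Integrating over $x$ and using Fourier inversion, we get

$$\int e^{-it\zeta_1}\,W(t\zeta_2,\zeta)\,\widehat\phi(\rho(t)\zeta)\,\overline{W(0,\zeta)}\,d\zeta=0. \tag{3.4}$$

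Expand $e^{-it\zeta_2s(x)}$ in a power series and apply Plancherel's theorem to each term. This shows that $W(t\zeta_2,\zeta)$ has $L^2$ norm at most $eN$ on $\{|t\zeta_2|\le1\}$. The product of the first three factors in (3.4), restricted to this set, is therefore bounded in $L^2$. As $t\to0$ it tends to $W(0,\cdot)$ locally uniformly, hence weakly. So this part of (3.4) tends to $N^2$.

The part where $|\zeta_2|>\rho(t)^{-2}$ is bounded by $|E|^2\rho(t)^{-2}\int_{\|z\|>1/\rho(t)}|\widehat\phi(z)|\,dz$, which tends to zero. Decreasing $t_0$ again, we obtain

$$\frac{N^2}{2}\le\int_{1/t<|\zeta_2|\le e^{\lambda(t)}}|W(t\zeta_2,\zeta)|\,|W(0,\zeta)|\,d\zeta\qquad(0<t\le t_0). \tag{3.5}$$

– *Integration in $t$.* Fix $0<\delta<t_0$ and put

$$S=\int_\delta^{t_0}\frac{dt}{t\lambda(t)},\qquad \beta(l)=\int_{\{t\in[\delta,t_0]:\ \lambda(t)\ge l\}}\frac{dt}{t\lambda(t)^2}.$$

The function $\beta$ is nonincreasing, and $\int_0^\infty\beta=S$. Integrate (3.5) over $[\delta,t_0]$ against $dt/(t\lambda(t))$, and apply the Cauchy–Schwarz inequality with the weight $\beta(\log|\zeta_2|)$. Frequencies where this weight vanishes contribute nothing. By the definition of $\beta$, the factor containing $W(0,\cdot)$ is at most $N^2$. Thus

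$$\frac{S^2N^4}{4}\le N^2\int_\delta^{t_0}\!\int_{|t\zeta_2|>1}|W(t\zeta_2,\zeta)|^2\,\beta(\log|\zeta_2|)\,d\zeta\,\frac{dt}{t}.$$

Since $t<1$, we have $\beta(\log|\zeta_2|)\le\beta(\log|t\zeta_2|)$. For fixed $\zeta$, substitute $a=t\zeta_2$. The double integral is then at most

$$\int_{|a|>1}\beta(\log|a|)\,\|W(a,\cdot)\|_2^2\,\frac{da}{|a|}=2SN^2 .$$

Hence $S\le8$ for every $\delta$, which contradicts (3.3). □

**Theorem 3.5.** *Let $p=2$, and let $\xi$ be $\omega$-continuous for a modulus satisfying (1.3), for instance locally Hölder continuous. Then, at almost every $x$, inequality (2.1) holds for all $v$. In particular, the supremum rule holds almost everywhere.*

*Proof.* Take $E$ and $u$ from Lemma 3.2. By Lemma 3.4, almost every $x\in E$ satisfies (3.1) and is not $\omega$-accessible. Near such a point, $|\xi-u|\le c\,\omega(d(\cdot,E))$ for some $c$. So for each $v$ there is a sequence $t_k\searrow0$ with $(\xi-u)(x+t_kv)=o(t_k)$. Therefore

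$$\xi_d^-(x,v)\le\langle\nabla u(x),v\rangle\le\xi_d^+(x,v),$$

and (3.1) gives (2.1). □

When the Dini derivatives are finite, no modulus is needed.

**Lemma 3.6.** *Let $g$ be continuous on $\mathbb R^2$ and vanish on a closed set $E$. For almost every $x\in E$, no direction $v$ satisfies $0<g_d^-(x,v)\le g_d^+(x,v)<\infty$.*

*Proof.* Suppose not. Use the two-sided form of (3.2) and replace $E$ by $E'$. The rays $x+t(1,s(x))$, $0<t\le t_0$, miss $E$. If two of them meet with parameters $t$ and $t'$, then

$$t'\ge\eta t,\qquad \eta:=c^2. \tag{3.6}$$

Choose a point of $E$ that is a density point both of $E$ and of its vertical section. Translate it to the origin, shear so that its slope is zero, and dilate. This preserves (3.6). For any small $\varepsilon>0$, we can thus arrange that $t_0>20$ and that, with $R=[0,20]\times[-1,2]$ and $A=\{y\in[0,1]:(0,y)\in E\}$,

$$|R\setminus E|<\varepsilon,\qquad |s|<\varepsilon\text{ on }E\cap R,\qquad |A|>1-\varepsilon .$$

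For $y\in A$, put $\ell_y(\tau)=y+s(0,y)\tau$. Let $X$ be the union of the graphs of these functions over $[0,20]$, a compact set. Let $\Omega\subset R$ be the open region between $\ell_{\min A}$ and $\ell_{\max A}$ over $(0,20)$. A component of $\Omega\setminus X$ lies on one side of each line, so it is convex. Call a component $Z$ *short* if $b=\sup\{\tau:(\tau,y)\in Z\}<20$, and *long* otherwise.

– *Short components have small area.* Let $Z$ be short and $z\in Z\cap E$. The ray from $z$ meets $X$ at some abscissa $\tau\le b$. By (3.6), $\tau-z_1\ge\eta\tau$, so $z_1\le(1-\eta)b$.

Consider the homothety of ratio $\eta$ centered at a point of $cl\,Z$ with abscissa $b$. It maps $Z$ into $Z\cap\{\tau>(1-\eta)b\}$, which misses $E$. Hence $\eta^2|Z|\le|Z\setminus E|$. Since $X\cap\Omega$ also misses $E$, this set and the short components have total area at most $\varepsilon/\eta^2$.

– *Long components confine the lines.* For $1\le\tau\le2$, the section of $\Omega$ has length at least $1-6\varepsilon$. So there are $\tau\in[1,2]$ and finitely many long components $Z_1,\dots,Z_q$ whose sections at $\tau$ are nonempty and have total length at least $1-\varepsilon'$, where $\varepsilon'=7\varepsilon+\varepsilon/\eta^2$. By convexity, their sections at $2\tau$ are at least $(20-2\tau)/(20-\tau)\ge8/9$ times as long.

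Over $[\tau,2\tau]$ these components keep their vertical order, and no line $\ell_y$ meets them. They therefore split the lines into $q+1$ classes, possibly empty. The lines and the components stay at heights in $[-4\varepsilon,1+4\varepsilon]$. So the $j$-th class passes through an interval $J_j$ at $\tau$ and an interval $J_j'$ at $2\tau$, where

$$\sum_j|J_j|\le8\varepsilon+\varepsilon',\qquad\sum_j|J'_j|\le8\varepsilon+\varepsilon'+\tfrac19 .$$

Since $y=2\ell_y(\tau)-\ell_y(2\tau)$, we get $1-\varepsilon<|A|\le3(8\varepsilon+\varepsilon')+1/9$. This is false for small $\varepsilon$. □

**Theorem 3.7.** *Let $p=2$ and let $\xi$ be continuous. At almost every $x$, inequality (2.1) holds for every $v$ with $\xi_d^+(x,v)<\infty$. If the $f_\nu$ are also differentiable, then at almost every $x$ every finite directional derivative of $\xi$ is given by $\xi'(x,v)=\langle\nabla f_\nu(x),v\rangle$, for all $\nu\in\mathbb T(x)$.*

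*Proof.* Take $E$ and $u$ from Lemma 3.2 and apply Lemma 3.6 to $g=\xi-u$. At almost every $x\in E$, the condition $\xi_d^+(x,v)<\infty$ implies $\xi_d^-(x,v)\le\langle\nabla u(x),v\rangle$. Then (3.1) gives (2.1). For the last assertion, take $\partial^*f_\nu(x)=\{\nabla f_\nu(x)\}$ and use $\xi\ge f_\nu$ for the reverse inequality. □

We now construct accessible sets of positive measure.

**Lemma 3.8.** *Let $p\ge2$, let $\omega$ satisfy (1.4), and let $\varepsilon\in(0,1)$. There is a compact set $E\subset[0,1]^p$ with $|E|>1-\varepsilon$ whose points are all $\omega$-accessible.*

*Proof.* We assign directions by repeatedly subdividing the cube. A successful step confines a portion of each ray to a small set, which we remove. Points where a step fails are kept and treated at the next step. The integers $m_k\ge1$ are chosen at the end.

– *One block.* Let $0<\eta\le1/4$. By Lemma 2.7(a), the lines $a_e$ cut $[0,\eta]\times[0,1]$ into $2^m$ trapezoids. Split each into the *good* parallelogram $a_e\le y\le a_e+(1-\eta)2^{-m}$ and the *bad* trapezoid above it.

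A good part is its own *frame*. The frame of a bad part is the parallelogram with the same lower side whose height is the sum of the two vertical sides of that part. The bad frames have total height $2\eta$. All frames have height in $[\eta2^{-m},1/2]$ and slope in $[-1,0]$.

Apply this subdivision to each pair $(\tau,y_j)$, $2\le j\le p$. It cuts the box $[0,\eta]\times[0,1]^{p-1}$ into convex tiles, with corresponding frames. A tile is good if its $p-1$ planar parts are all good, and bad otherwise. Relative to the box, the frames have total volume $(1+\eta)^{p-1}$, and the bad ones have total volume

$$\beta=(1+\eta)^{p-1}-(1-\eta)^{p-1}.$$

– *Iteration.* Let $1/\theta$ and $1/\eta$ be integers. We divide the cube into closed convex *pieces* of generations $k=0,1,\dots$, with disjoint interiors in each generation. A piece of generation $k$ lies in a frame

$$\{x:\ x_1\in I,\ \ 0\le x_j-\ell_j(x_1)\le w_j\ \ (2\le j\le p)\},$$

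where $|I|=\eta\theta^k$ and the $\ell_j$ are affine. Generation $0$ consists of $1/\eta$ slabs with $\ell_j=0$ and $w_j=1$, which we call good.

Given a piece $Q$ of generation $k-1$, divide its frame into $\theta^{-p}$ congruent cells by cutting every edge into $1/\theta$ parts. Keep the cells that meet $Q$. Identify each with the box through coordinates

$$x_1=b_1+\theta^k\tau,\qquad x_j=\ell_j(x_1)+b_j+\theta w_jy_j, \tag{3.7}$$

and insert the block with $m=m_k$. The nonempty intersections of $Q$ with the tiles are the new pieces. Each takes its frame, and its label good or bad, from its tile.

Map the frame of $Q$ affinely onto the unit cube. The kept cells then lie within distance $\sqrt p\,\theta$ of the convex image of $Q$. By Steiner's formula, their original volume is at most $|Q|$ plus $c_p\theta$ times the volume of the frame, where $c_p$ depends only on $p$.

Fix $\theta\le1/4$ with $c_p\theta\le1/4$. Then fix $\eta$ with $(1+\eta)^{p-1}\le4/3$ and $\beta\le\theta^p/2$. The total volume $V_k$ of the frames of generation $k$ satisfies $V_0=1$ and $V_k\le\frac43(1+\frac14V_{k-1})$, so $V_k\le2$.

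The *run* of a piece is the number of consecutive bad labels at the end of its line of descent, its own label included. In every generation,

$$\text{the frames with run at least }r\text{ have total volume at most }2\beta^r. \tag{3.8}$$

– *The set $E$.* For each cell (3.7) whose parent $Q$ has run $r$, define the open *hole*

$$\{\,3/2<\tau<3\theta^{-r-1},\quad y_j\in S_{m_k}(\tau)\ \ (2\le j\le p)\,\}.$$

By Lemma 2.7(b), its volume is at most $c\,\theta^{-pr}m_k^{1-p}$ times that of the cell. By (3.8) and $\beta\le\theta^p/2$, all the holes together have volume at most $c'\sum_km_k^{1-p}$. Here $c$ and $c'$ depend only on $p$. We shall make this volume less than $\varepsilon/3$.

Let $Y$ be the union, over all $k$, of the frames of generation $k$ with run at least $k/2+r_0$. By (3.8), $|Y|<\varepsilon/3$ for a large fixed $r_0$. Let $E$ be a compact subset of the cube that avoids $Y$ and all the holes, with $|E|>1-\varepsilon$.

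– *The directions.* Given $x\in E$, choose a line of descent of pieces containing it. The heights of their frames satisfy

$$\theta\eta2^{-m_k}w_j^{(k-1)}\le w_j^{(k)}\le\tfrac12\theta w_j^{(k-1)} .$$

At step $k$ the slope of $\ell_j$ changes by at most $w_j^{(k-1)}\theta^{1-k}$. These bounds decrease by a factor of at least two at each step. So the slopes stay in $[-2,2]$ and converge to a limit $s_j$, which differs from the slope of generation $k$ by at most $2w_j^{(k)}\theta^{-k}$. Put $v=(1,s_2,\dots,s_p)$.

Since $x\notin Y$, infinitely many of the chosen pieces are good. For $0<t\le2$, take consecutive good generations $k'<k$ with $2\theta^k<t\le2\theta^{k'}$. The piece of generation $k-1$ has run $r=k-1-k'<k/2+r_0$. Hence $k<2k'+2r_0+2$, and since $\theta\le1/4$,

$$t\le2^{2r_0+3}\,2^{-k}. \tag{3.9}$$

In the coordinates (3.7) of step $k$, the point $x+tv$ satisfies

$$2<\tau\le2\theta^{-r-1}+\eta,\qquad |y_j-a_{e(j)}(\tau)|\le(1+2\tau)2^{-m_k},$$

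where the words $e(j)$ describe the good tile. Put $\rho_k=\frac14\prod_{i\le k}\theta\eta2^{-m_i}$. Then $\rho_k\le\theta^k/4$ and $\rho_k\le w_j^{(k)}/4$. So moving $x+tv$ by at most $\rho_k$ changes $\tau$ by at most $1/4$, and changes $y_j-a_{e(j)}(\tau)$ by at most $2^{-m_k}$. The moved point lies in the hole. Thus

$$d(x+tv,E)\ge\rho_k\ge2^{-c_0(m_1+\dots+m_k)},\qquad c_0=\log_2\frac{8}{\theta\eta}. \tag{3.10}$$

– *Choice of the $m_k$.* Multiplying $\omega$ by a constant, assume $\omega(1/2)=1$. Put $K(M)=-\log_2\omega(2^{-M})$, and let $M_k\ge1$ be the largest integer $M$ with $K(M)\le k$. By (1.4), for suitable constants $c_1,c_2$,

$$\sum_{j\ge0}2^{jp}M_{2^j}^{1-p}\le c_1\sum_{j\ge0}2^{jp}\sum_{M>M_{2^j}}M^{-p}\le c_2\sum_{M\ge1}\Big(\frac{K(M)}{M}\Big)^p<\infty .$$

Let $\mu_i=\inf_{k\ge i}M_k/k$. Then $\mu_i^{1-p}\le\sum_{j:\,2^{j+1}>i}(2^{j+1}/M_{2^j})^{p-1}$, so $\sum_i\mu_i^{1-p}<\infty$.

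Set $m_i=\max\{m_0,\lfloor\mu_i/(2c_0)\rfloor\}$. For a large integer $m_0$, the sum $\sum m_i^{1-p}$ is as small as required. Since $\mu_i\to\infty$ and $\mu_i\le M_k/k$ for $i\le k$,

$$c_0(m_1+\dots+m_k)\le M_k/2+O(1)\le M_k\quad\text{for large }k.$$

For small $t$, (3.10) and (3.9) now give $\omega(d(x+tv,E))\ge2^{-k}\ge2^{-2r_0-3}t$. □

**Theorem 3.9.** *Let $p\ge2$, let $\omega$ satisfy (1.4), and let $\varepsilon\in(0,1)$. There is a family $f_\nu\in C_c^\infty(\mathbb R^p)$, indexed by the compact space $\mathbb N\cup\{\infty\}$ and continuous in $\nu$ for the uniform norm, such that*

$$|f_\nu(x)-f_\nu(y)|\le\omega(\|x-y\|)\quad\text{for all }\nu,x,y,$$

*and (1.2) fails, with $\partial^*f_\nu=\{\nabla f_\nu\}$, on a compact subset of $[0,1]^p$ of measure greater than $1-\varepsilon$. This applies if $\omega(r)=\exp(-|\log r|^\gamma)$ near zero, with $0<\gamma<1-1/p$.*

*Proof.* Apply Lemma 2.6 to the set $E$ of Lemma 3.8. At $x\in E$ all the gradients vanish, so the set in (1.2) is $\{0\}$. But $\xi\ge\omega(d(\cdot,E))/10$ near $x$, so $\xi_d^-(x,v)>0$ for some $v$. □

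By Remark 3.3, full measure cannot be reached.

We return to $(P)$. The next corollary concerns the combination used in the multiplier rule of [7]. It shows that this combination, formed from one active numerator and one active denominator, gives a convexificator of the least ratio almost everywhere.

**Corollary 3.10.** *Let $p=2$. Let $F_i$ and $G_i$ have nonempty compact values and be generated by families of locally Lipschitz functions, nonnegative for $F_i$ and positive for $G_i$. Suppose that $\sigma_i$ and $\xi_i$ are $\omega$-continuous, with $\omega$ satisfying (1.3), and put $h_i=\sigma_i/\xi_i$. For almost every $x$, the set*

$$\frac1{\xi_i(x)}\big[\partial^*f(x)+h_i(x)\,\partial^*(-g)(x)\big]$$

*is a convexificator of $h_i$ at $x$. Here $f$ and $g$ are any members of the two families with $f(x)=\sigma_i(x)$ and $g(x)=\xi_i(x)$, and $\partial^*f(x)$, $\partial^*(-g)(x)$ are any bounded convexificators.*

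*Proof.* Apply Lemma 3.2 to $-\sigma_i$ and to $\xi_i$, and intersect the resulting compact sets. On each intersection $E$ we have $\sigma_i=u_1$ and $\xi_i=u_2$, with $u_1,u_2$ Lipschitz. By (3.1), at almost every $x\in E$ the vector $\nabla(u_1/u_2)(x)$ lies in the convex hull of the displayed set.

Near $x$ we have $|h_i-u_1/u_2|\le c\,\omega(d(\cdot,E))$. As in the proof of Theorem 3.5, for almost every $x\in E$ and every $v$, the number $\langle\nabla(u_1/u_2)(x),v\rangle$ lies between the two Dini derivatives of $h_i$. This gives both inequalities of Definition 2.1. □

**Example 3.11.** Theorem 3.5 does not follow from almost everywhere differentiability, and it cannot give bounded upper semi-regular convexificators. For every $k\ge1$, remove from $[0,1]$ the open intervals of radius $2^{-k}/(10k^2)$ centered at the multiples of $2^{-k}$. The remaining compact set $A$ has positive measure.

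Apply Lemma 2.6 to $E=A\times[0,1]$ and $\omega(r)=r^\alpha$, with $0<\alpha<1$. Then $\xi$ is Hölder continuous and vanishes on $E$. For $x\in E$ and each $k$, there is $0<t\le2^{-k}$ with

$$\xi(x+t(1,0))\ge\tfrac1{10}\big(2^{-k}/(10k^2)\big)^\alpha .$$

Hence $\xi_d^+(x,(1,0))=\infty$ on all of $E$.

**Example 3.12.** Theorem 3.7 is false for $p=3$. By Proposition 2.5 and Lusin's theorem, there is a compact $E\subset M$ of positive measure on which $v$ is continuous. The formula $u(x+tv(x))=t$, for $x\in E$ and $0\le t\le1$, defines a continuous function on a compact set. Extend it to a continuous $u:\mathbb R^3\to[0,1]$ with compact support.

Choose $\xi$ smooth on $\{u>0\}$ with $|\xi-u|\le u^2/2$, and put $\xi=0$ elsewhere. For $j\ge1$, let $\chi_j$ be smooth with values in $[0,1]$, equal to $1$ on $\{2^{-j}\le u\le2^{1-j}\}$ and supported in $\{2^{-j-1}<u<2^{2-j}\}$. The smooth functions $f_j=\chi_j\xi$ tend uniformly to $f_\infty=0$, and their maximum is the continuous function $\xi$.

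At each $x\in E$ all their gradients vanish, whereas $\xi'(x,v(x))=1$. Adding inactive variables gives examples for $p>3$.

## 4. Conclusion

For locally Lipschitz selections of two variables with attained maximum, Hölder continuity of the support function is enough for the supremum rule to hold almost everywhere, while continuity is not. Continuity does suffice in directions with finite upper Dini derivative, and this fails from dimension three on.

Two questions remain. In the plane, we have not determined the exact condition on the modulus; for instance, $\exp(-|\log r|^\gamma)$ is undecided for $1/2\le\gamma<1$. For $p\ge3$, we do not know whether Hölder continuity suffices.
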